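# When Can Arbitrary Feedback Delays Be Countered in Multi-Agent Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning in continuous games when every payoff gradient eventually reaches its player and nothing else is known about the delays. Call a game *delay-proof* if some learning rules converge to equilibrium under all such delays, even if the feedback carries a vanishing error or some players stop adapting. For payoffs that are strictly concave in each player's own action, we prove that a game is delay-proof if and only if it has no approximate cycles of one-at-a-time best responses. Necessity holds for all learning rules, whatever their memory, randomization or knowledge of the game. For sufficiency, we give a single deterministic algorithm that converges in every such game. It follows that a strictly monotone game is delay-proof exactly when it has a continuous Cournot potential. We also determine what variational stability provides under exact feedback: rules that do not depend on the number of players can tolerate one player with arbitrary delays, but not two, even in well-conditioned strongly monotone games.

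## 1 Introduction

In multi-agent learning, players repeatedly choose actions and revise them in response to feedback about their own payoffs. In a network, this feedback arrives late, out of order and at different times for different players. A player who receives steady feedback cannot tell whether the others have settled or are still waiting for theirs.

Zhou, Mertikopoulos, Bambos, Glynn and Tomlin [22] showed that much of this disorder can be absorbed. In $\lambda$-variationally stable games, their delayed mirror descent (DMD) converges to Nash equilibrium even if the gradient of round $t$ takes $O(t\log t)$ rounds to arrive, and they asked how much faster the delays may grow. DMD requires the players to share a step size tuned to that growth, and a decentralized system may offer no such bound. We therefore ask: *in which games can any learning algorithm reach equilibrium when the delays are only known to be finite?*

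**Related Work.** Later work has treated delayed payoff observations under a growth condition [13], zero-sum polymatrix games [1], fixed delays [6, 12], and guarantees that depend on the realized delays [10]. Arbitrary finite delays are classical in numerical analysis. There, a given fixed-point iteration converges under a max-norm contraction or a nested-box condition [2], and for linear iterations a condition of this kind is necessary [7]. Related dominance conditions are used for asynchronous gradient play [21]. In finite games, asynchrony can defeat best replies even when a potential exists [18], and there are impossibility theorems for rules with limited memory when equilibria are multiple [14]. These negative results concern particular iterations or restricted rules. They leave open what can be done by players who remember, randomize, or signal through their actions.

**Our Contributions.** We give an exact answer for learning that tolerates vanishing errors and players who stop adapting (Theorem 3.3). The criterion, which we call *Cournot acyclicity*, involves only best responses made one player at a time.

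First, we show that no algorithm can do better than these best responses. Suppose each player learns to best respond once the others stand still. Then finite delays and vanishing errors can steer play along any prescribed best-response path (Theorem 4.2).

Second, we show that one algorithm does exactly as well. *Serialized gradient ascent* makes the players' concurrent, outdated decisions equivalent to a sequence of up-to-date ones (Theorem 5.2). It covers games beyond max-norm contractions, as well as games that are not variationally stable. It also extends to noisy payoff observations.

Third, we return to the games of [22], with exact feedback and with all players adapting forever. Given any growth bound on the delays, a simple gradient rule tolerates one unknown player who violates the bound. No rules that are independent of the number of players tolerate two (Theorems 6.1 and 6.2).

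Unlike [22], we allow feedback to carry timestamps. This strengthens the negative results, while both positive results make use of it.

## 2 Problem Setup

### 2.1 Continuous Games and Best Responses

A game $\mathcal G$ has players $\mathcal N=\{1,\dots,N\}$, compact convex action sets $\mathcal X_i$ in Euclidean spaces, and continuous payoffs $u_i$ on $\mathcal X=\prod_i\mathcal X_i$. The gradients $v_i=\nabla_{x_i}u_i$ exist and are continuous on $\mathcal X$. We write $\|\cdot\|$ for the Euclidean norm, $|\mathbf x|=\max_i\|x_i\|$, and $\Pi_i$ for projection onto $\mathcal X_i$. Diameters refer to $|\cdot|$. Except in Theorem 6.2, we assume the following.

**Assumption 1.** Each $u_i$ is strictly concave in $x_i$.

Player $i$ then has a unique best response $\beta_i(\mathbf x)$ to $\mathbf x_{-i}$, and $\beta_i$ is continuous. Let $\operatorname{gap}_i(z,g)=\max_{y\in\mathcal X_i}\langle g,y-z\rangle$. By concavity and compactness, every sequence of profiles satisfies

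$$\operatorname{gap}_i(x_i^n,v_i(\mathbf x^n))\to0\iff\|x_i^n-\beta_i(\mathbf x^n)\|\to0.\tag{2.1}$$

A *subgame* is obtained by fixing the actions of a possibly empty set of players. Following [22], $\mathbf x^*$ is *$\lambda$-variationally stable*, for positive weights $\lambda_i$, if

$$\Phi(\mathbf x):=\sum_i\lambda_i\langle v_i(\mathbf x),x_i-x_i^*\rangle<0\quad\text{for all }\mathbf x\ne\mathbf x^*.\tag{2.2}$$

The game is *strictly monotone* if $\sum_i\lambda_i\langle v_i(\mathbf x)-v_i(\mathbf y),x_i-y_i\rangle<0$ for some positive weights and all $\mathbf x\neq\mathbf y$. This property passes to subgames. It implies that the Nash equilibrium is unique [19] and $\lambda$-variationally stable.

### 2.2 Learning in Games under Arbitrary Delays

**Definition 2.1.** An *environment* for $\mathcal G$ consists of:

1. **Delays.** Positive integers $d_i^t$. Player $i$'s feedback from round $t$ is delivered at the end of round $t+d_i^t-1$.
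2. **Feedback fields.** Continuous fields $\mathbf v^t$ converging uniformly to $\mathbf v$. Player $i$'s feedback from round $t$ is $v_i^t(\mathbf x^t)$.
3. **Quitting times.** Each player may quit at a specified round and repeat a specified action from then on. Players who never quit are *active*.

A *learning rule* chooses $x_i^t$ as a measurable function of $t$, a random seed, and the feedback delivered to player $i$ before round $t$, together with its rounds of origin and delivery. All players may share the seed, and the rules may be designed with full knowledge of $\mathcal G$. The environment is unknown to the players and is fixed before the seed is drawn.

**Definition 2.2.** The rules *succeed* in an environment if, almost surely, $\mathbf x^t$ converges to a profile at which every active player best responds. The game is *delay-proof* if some rules succeed in all its environments.

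When nobody quits, success means convergence to a Nash equilibrium. Item 3 prevents the players from simply memorizing one. Item 2 is the usual allowance for a vanishing bias, or for a game that settles over time [9]. In strictly monotone games, neither item troubles DMD under its own delay assumption: the analysis in [22] already treats delay as a vanishing bias, and it applies to every subgame.

## 3 Cournot Acyclicity: An Exact Criterion

### 3.1 Cournot Acyclicity

**Definition 3.1.** A *path* is a sequence of profiles $\mathbf p^0,\mathbf p^1,\dots$ with *movers* $i_0,i_1,\dots$, such that $p_j^{k+1}=p_j^k$ for $j\ne i_k$. The *error* of step $k$ is

$$e_k=\|p_{i_k}^{k+1}-\beta_{i_k}(\mathbf p^k)\|.$$

A *$\delta$-path* has all errors at most $\delta$. It is a *$\delta$-cycle* if it is finite and ends where it starts. An infinite path is *asymptotic* if $e_k\to0$. The game is *Cournot acyclic* if for every $\varepsilon>0$ there is $\delta>0$ such that all $\delta$-cycles have diameter at most $\varepsilon$.

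**Definition 3.2.** A *Cournot potential* is a continuous function $P:\mathcal X\to\mathbb R$ such that $P(\beta_i(\mathbf x),\mathbf x_{-i})>P(\mathbf x)$ whenever $x_i\ne\beta_i(\mathbf x)$.

Potentials of this kind, and their relation to best-response cycles, are studied in [15, 20]. Our main result connects them to learning.

**Theorem 3.3.** *Under Assumption 1, the following are equivalent:*

1. *$\mathcal G$ is delay-proof.*
2. *$\mathcal G$ is Cournot acyclic.*
3. *Algorithm 1, which has no knowledge of the payoffs, succeeds in every environment for $\mathcal G$.*

*These conditions imply that $\mathcal G$ has a Cournot potential. They are equivalent to having one if every subgame has a unique Nash equilibrium, and in particular if $\mathcal G$ is strictly monotone.*

Section 4 proves $1\Rightarrow2$ and Section 5 proves $2\Rightarrow3$. The implication $3\Rightarrow1$ is immediate, and the remaining claims are Lemma 3.5.

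### 3.2 Properties of Cournot Acyclicity

The next two lemmas are proved in the supplement.

**Lemma 3.4.** *A game is Cournot acyclic if and only if every asymptotic path converges.*

**Lemma 3.5.** *Every Cournot acyclic game has a Cournot potential. The converse holds if every subgame has a unique Nash equilibrium.*

*Remark 3.1.* Linear Cournot oligopolies are delay-proof for any number of firms. In contrast, consider the zero-sum game

$$u_1=-u_2=\kappa x_1x_2-\tfrac12x_1^2+\tfrac12x_2^2,\qquad x_1,x_2\in[-1,1].\tag{3.1}$$

It is strongly monotone for every $\kappa\ge0$, but delay-proof exactly when $\kappa<1$. There are also delay-proof games that are not $\lambda$-variationally stable for any $\lambda$. The supplement verifies these examples.

## 4 Non-Convergence under Arbitrary Delays

### 4.1 Locking a Player

A *schedule up to $T$* specifies what is delivered to a player at the ends of rounds $0,\dots,T-1$. A *blackout* is a continuation with no deliveries. An endless blackout is not an admissible delay sequence, but it does determine how the player would behave.

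Our tool is a probabilistic version of the locking-sequence argument of Blum and Blum [3]. As in the impossibility of asynchronous consensus [11], we build a bad infinite execution one finite piece at a time.

**Lemma 4.1.** *Fix an environment except for the delays of player $i$, and fix a schedule for $i$ up to $T$. Suppose there is a point $y$ such that $x_i^t\to y$ almost surely for every delay sequence extending this schedule. Then, for every $\eta>0$, the schedule extends to some $T'>T$ so that all feedback from rounds before $T$ is delivered and, under a subsequent blackout,*

$$\mathbb P\big(\|x_i^t-y\|\le\eta\text{ for all }t\ge T'\big)\ge1-\eta.$$

*Proof:* Suppose not, and put $S_0=T$. Given a schedule up to $S_n$, deliver all outstanding feedback at the end of round $S_n$ and then start a blackout. This extension violates the conclusion. Hence there is a finite $S_{n+1}>S_n$ such that, with probability greater than $\eta$, we have $\|x_i^t-y\|>\eta$ for some $t\in(S_n,S_{n+1}]$. Keep this schedule up to $S_{n+1}$ and repeat.

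Every delay in the resulting sequence is finite, and later deliveries do not affect earlier actions. So for each $n$ there is a deviation after $S_n$ with probability greater than $\eta$. Deviations then occur infinitely often with probability at least $\eta$, contradicting almost sure convergence. ∎

### 4.2 Steering Play along Best-Response Paths

Adapting a term from [5], call the rules *rational* if they succeed whenever exactly one player is active and $\mathbf v^t=\mathbf v$ for all large $t$.

**Theorem 4.2.** *Fix rational rules, $\eta\in(0,1)$, and an asymptotic path $(\mathbf p^k)$ in which each player moves either infinitely often or never. There are an environment, whose active players are the movers, and rounds $T_0<T_1<\cdots$ such that*

$$\mathbb P\big(|\mathbf x^{T_k}-\mathbf p^k|\to0\big)\ge1-\eta.$$

*Proof:* Each player $j$ who never moves quits at round $0$ with action $p_j^0$ and has no delays. Put $T_0=0$ and $\eta_k=2^{-k-1}\eta$. *Phase $k$* will consist of the rounds in $[T_k,T_{k+1})$. Among the active players, only $i_k$ receives deliveries in this phase. We proceed in three steps.

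**1. The feedback fields.** If some active player has not moved before step $k$, put $r_k=\operatorname{diam}\mathcal X$. Otherwise let $r_k$ be the maximum of $e_l+\eta_l$, where $l$ ranges over the active players' last moves before step $k$. Every active player moves infinitely often, so $r_k\to0$.

Define $\psi^k:\mathcal X\to\mathcal X$ by moving each $x_j$ straight toward $p_j^k$ through the distance $\min\{r_k,\|x_j-p_j^k\|\}$. During phase $k$, with $i=i_k$, set

$$v_i^t(\mathbf x)=v_i\big(x_i,\psi^k(\mathbf x)_{-i}\big),\qquad v_j^t=v_j\quad(j\ne i).$$

These fields are continuous. They converge uniformly to $\mathbf v$, because $|\psi^k(\mathbf x)-\mathbf x|\le r_k$.

**2. The delays.** Suppose the environment is specified before $T_k$, and let $i=i_k$. Consider an auxiliary environment with the same past. At $T_k$, every remaining player $j\ne i$ quits with action $p_j^k$, and the feedback is exact from then on.

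By rationality, $x_i^t\to\beta_i(\mathbf p^k)$ almost surely, however the delays of $i$ are continued. Lemma 4.1 supplies a round $T_{k+1}$, a schedule for $i$ up to $T_{k+1}$, and a set $A_k$ of seeds of probability at least $1-\eta_k$. On $A_k$, in the auxiliary environment, a blackout from $T_{k+1}$ keeps player $i$ within $\eta_k$ of $\beta_i(\mathbf p^k)$ forever.

Use this schedule for phase $k$ of the actual environment. Each active player has infinitely many phases, and each of them delivers all of that player's feedback from before the phase. Thus all delays are finite.

**3. Play follows the path.** Fix a seed in $\bigcap_kA_k$, an event of probability at least $1-\eta$. We claim that, for every $k$, player $i_k$ stays within $\eta_k$ of $\beta_{i_k}(\mathbf p^k)$ from $T_{k+1}$ through the first round of that player's next phase.

Assume the claim for all earlier phases. During phase $k$, every $j\ne i=i_k$ is then within $r_k$ of $p_j^k$. So the feedback generated for $i$ is $v_i(x_i^t,\mathbf p_{-i}^k)$, exactly as in the auxiliary environment. Player $i$ therefore has the same history in both environments up to $T_{k+1}$. A blackout follows, and the definition of $A_k$ gives the claim for $k$.

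The claim implies $|\mathbf x^{T_k}-\mathbf p^k|\le r_k\to0$. ∎

This proves $1\Rightarrow2$ in Theorem 3.3. Indeed, rules that always succeed are rational. If the game is not Cournot acyclic, Lemma 3.4 gives a divergent asymptotic path. Applying Theorem 4.2 to a tail of this path produces an environment in which play diverges with positive probability.

*Remark 4.1.* Quitting can be replaced by a requirement that the same rules work in several games. Suppose all players move infinitely often. In Step 2, let nobody quit, and instead switch at $T_k$ to the gradients of the decoupled game $\tilde u_j(\mathbf x)=u_j(x_j,\mathbf p_{-j}^k)$. This is an environment for a strictly monotone game, and player $i$ sees the same feedback as before. By (3.1), no rules succeed in all strictly monotone games on $[-1,1]^2$, even if nobody ever quits.

## 5 Serialized Gradient Ascent: Convergence in All Acyclic Games

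### 5.1 Serialized Gradient Ascent in Games

Acyclicity controls only moves made one at a time against the current profile. Under delays, a player may learn that a move was good long after the others have changed their actions. Smaller steps do not resolve this, since acyclicity says nothing about partial moves.

Our algorithm tests a move before adopting it. Player $i$ keeps a *committed action* $a_i$ and a *candidate* $z_i$. While its flag is up, it displays $b_i=z_i$ to the others as a move it might make. Otherwise $b_i=a_i$. A candidate is adopted only if it is nearly optimal against every combination of the others' committed and displayed actions.

Time is divided into *frames* of $N2^{N-1}$ rounds. The rounds of a frame are labelled, in a fixed order, by the pairs $(j,S)$ with $S\subseteq\mathcal N\setminus\{j\}$.

---

**Algorithm 1** Serialized Gradient Ascent (player $i$)

Choose $a_i,z_i\in\mathcal X_i$, set $\epsilon_i=1$, and lower the flag. For $n=1,2,\dots$:

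1. Set $b_i=z_i$ if the flag is up, and $b_i=a_i$ otherwise. Call the next frame the *test frame*.
2. In each round $(j,S)$, play $z_i$ if $j=i$, play $b_i$ if $i\in S$, and play $a_i$ otherwise. Continue for whole frames until the feedback $g^S$ from every round $(i,S)$ of the test frame has arrived.
3. Compute
$$\rho_i=\max_{S\subseteq\mathcal N\setminus\{i\}}\operatorname{gap}_i(z_i,g^S),\qquad \rho_i'=\max_{S\subseteq\{1,\dots,i-1\}}\operatorname{gap}_i(z_i,g^S).$$
4. If the flag is up and $\rho_i\le3\epsilon_i$, then *commit*: set $a_i\leftarrow z_i$ and $\epsilon_i\leftarrow\epsilon_i/2$.
5. Raise the flag if $\rho_i'\le\epsilon_i$, and lower it if $\rho_i'>2\epsilon_i$. Otherwise leave it unchanged.
6. Set $z_i\leftarrow\Pi_i(z_i+g^{\varnothing}/n)$.

---

Validating an update before committing it is an idea from concurrency control [16]. Giving way to lower indices is familiar from mutual exclusion [17]. Here the players share no memory and send no messages, and one player's display may have no effect on another's gradient.

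### 5.2 Convergence to Nash Equilibrium

We first record a standard fact about projected ascent.

**Lemma 5.1.** *Let $z^{n+1}=\Pi_i(z^n+\gamma_ng^n)$, where $g^n$ is bounded, $0<\gamma_n\to0$ and $\sum_n\gamma_n=\infty$. Let $z^*\in\mathcal X_i$. Suppose that for each $\varepsilon>0$ there is $c>0$ such that $\langle g^n,z^n-z^*\rangle\le-c$ for all large $n$ with $\|z^n-z^*\|\ge\varepsilon$. Then $z^n\to z^*$.*

*Proof:* Projection is nonexpansive. So for large $n$, a step from outside the $\varepsilon$-ball around $z^*$ lowers $\|z^n-z^*\|^2$ by at least $c\gamma_n$. The ball is therefore visited infinitely often. Step lengths tend to zero, so $\limsup_n\|z^n-z^*\|\le\varepsilon$. ∎

**Theorem 5.2.** *In a Cournot acyclic game, Algorithm 1 succeeds in every environment.*

*Proof:* Once player $j$ has quit, let $a_j=b_j=z_j$ denote its fixed action. Delays are finite, so every active player completes infinitely many iterations. There are three steps.

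**1. The committed actions converge.** List the commits of the active players in order of their test frames, breaking ties by player index. This order may differ from the order in which the commits are executed. Let $\mathbf p^0$ consist of the active players' initial committed actions and the other players' final actions. Applying the listed commits one by one gives a path $(\mathbf p^k)$.

Consider the commit that takes $\mathbf p^k$ to $\mathbf p^{k+1}$. Let $i$ be its player, and suppose its test frame $F$ comes after all quitting times. We claim that

$$p_j^k\in\{a_j,b_j\}\quad\text{for every }j\ne i,\tag{5.1}$$

where $a_j,b_j$ are the values held during $F$.

This is clear if $j$ has quit. If $j$ is active, its commits executed before $F$ come earlier in the list, and those tested after $F$ come later. The only other possible commit is one ending the iteration that $j$ has in progress during $F$. If that commit occurs, then $j$'s flag is up throughout the iteration, so the committed value is $b_j$. Thus $p_j^k=b_j$ if this commit occurs and is listed earlier, and $p_j^k=a_j$ otherwise. This proves (5.1).

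By (5.1), the profile $\mathbf p^{k+1}$ was actually played in one of the rounds $(i,S)$ of $F$, say round $t$. The commit test gives

$$\operatorname{gap}_i\big(p_i^{k+1},v_i^t(\mathbf p^{k+1})\big)\le3\epsilon_i.$$

Suppose the list is infinite. Then $t\to\infty$ along it. The right-hand side tends to zero, because each commit halves its player's tolerance. Since $\mathbf v^t\to\mathbf v$ uniformly and $\beta_i(\mathbf p^{k+1})=\beta_i(\mathbf p^k)$, (2.1) shows that the path is asymptotic. It converges by Lemma 3.4.

Each $a_j$ runs through the same sequence of values as coordinate $j$ of the path. Hence, whether the list is finite or infinite, $\mathbf a$ converges to some $\bar{\mathbf a}$.

**2. The candidates converge.** For active $i$, put $\bar z_i=\beta_i(\bar{\mathbf a})$. Step 1 gives $g^\varnothing=v_i(z_i,\bar{\mathbf a}_{-i})+o(1)$. For $z\ne\bar z_i$, Assumption 1 gives

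$$\langle v_i(z,\bar{\mathbf a}_{-i}),z-\bar z_i\rangle\le u_i(z,\bar{\mathbf a}_{-i})-u_i(\bar z_i,\bar{\mathbf a}_{-i})<0.$$

By compactness, Lemma 5.1 applies, and $z_i\to\bar z_i$.

**3. No player is blocked forever.** Let $U$ be the set of active players with $\bar z_i\ne\bar a_i$, and suppose $U\ne\varnothing$. For $j\notin U$, we have $b_j\to\bar a_j$ whatever the flag does. A player $i\in U$ commits only finitely often, so $\epsilon_i$ is eventually a positive constant.

Every flag in $U$ is eventually constant, by induction on the index. Indeed, if $b_j$ converges for all $j<i$, then $\rho_i'$ converges. It cannot be both at most $\epsilon_i$ infinitely often and above $2\epsilon_i$ infinitely often. So $i$'s flag settles, and $b_i$ converges too.

The smallest member of $U$ has $\rho_i'\to0$, so its flag is eventually up. Now let $i$ be the largest member of $U$ whose flag is eventually up. Then $\rho_i'\le2\epsilon_i$ in all late iterations. Every $j>i$ has $b_j\to\bar a_j$, either because $j\notin U$ or because its flag is eventually down. Hence $\rho_i-\rho_i'\to0$, and eventually $\rho_i\le3\epsilon_i$. Player $i$ then commits in every late iteration, a contradiction.

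Thus $U=\varnothing$. All of $a_i,b_i,z_i$ tend to $\bar a_i$, so $\mathbf x^t\to\bar{\mathbf a}$, and every active player best responds at $\bar{\mathbf a}$. ∎

*Remark 5.1 (noisy payoff observations).* The proof is pathwise and needs only that the errors in $g^S$ vanish. Suppose each $\mathcal X_j$ contains a ball with centre $c_j$ and radius $r$. Suppose also that the delayed feedback is $u_j(\mathbf x^t)$ plus uniformly bounded noise with zero conditional mean.

In frame number $F$, put $\delta=F^{-1/4}$ and expand each round $(j,S)$ into a block. During the block the others hold their actions. Player $j$ plays $y=(1-\delta)z_j+\delta c_j$, and each shift of $y$ by $\delta r$ along a coordinate axis, $F$ times each. By Azuma's inequality and Borel–Cantelli, almost surely all late noise averages are at most $F^{-1/3}=o(\delta)$ in absolute value. The difference quotients therefore estimate the gradients with vanishing error. The probes lie within $O(\delta)$ of $z_j$, so play still converges almost surely.

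## 6 Variational Stability: One Straggler but Not Two

In this section the feedback is exact and nobody quits. Let $\mathcal M$ be the class of games on $[-1,1]^N$, over all $N\ge2$, that satisfy

$$\|\mathbf v(\mathbf x)-\mathbf v(\mathbf y)\|\le3\|\mathbf x-\mathbf y\|,\qquad\langle\mathbf v(\mathbf x)-\mathbf v(\mathbf y),\mathbf x-\mathbf y\rangle\le-\tfrac18\|\mathbf x-\mathbf y\|^2.$$

**Theorem 6.1.** *Let $\sigma_1,\sigma_2,\dots$ be any learning rules on $[-1,1]$, and let each $N$-player game be played by the first $N$ of them. There are a game in $\mathcal M$ and finite delays under which, with positive probability, play does not converge to the Nash equilibrium. All players except $1$ and $2$ have $d_i^t=1$ for all large $t$.*

The rules may differ across players and may share randomness. The only restriction is that, like mirror descent, they do not depend on $N$. The proof uses additional players to do the work that perturbations and quitting did in Section 4. The next result shows that two stragglers are needed.

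**Theorem 6.2.** *Fix any positive integer-valued function $f$. There is a deterministic rule, depending only on $f$ and the player's own action set, with the following property. Suppose all players use it, $\mathbf x^*$ is $\lambda$-variationally stable, and all delays are finite. If all players but at most one satisfy $d_i^t\le f(t)$ for all large $t$, then $\mathbf x^t\to\mathbf x^*$.*

Nobody needs to know who the exceptional player is. A player moves to a slower time scale whenever its feedback is late, so a persistent straggler ends up slower than everyone else. Both proofs are in the supplement.

## 7 Conclusion

Under arbitrary finite delays, robust learning is possible exactly when one-at-a-time best responses with vanishing errors always converge. Among strictly monotone games, this means having a Cournot potential. Variational stability alone suffices for one straggler but not for two.

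Three questions remain. Our results give no rates, and the frames of Algorithm 1 are exponentially long in $N$, so it is natural to ask for an efficient version. We do not know whether the criterion is the same without timestamps. We also leave open the case of non-unique best responses.

# Supplementary Material

## A Examples

1. **Potential games.** A strictly concave $C^1$ exact potential is a Cournot potential, and it gives each subgame a unique equilibrium. Such games are delay-proof. The linear oligopoly $u_i=x_i(a-b\sum_jx_j-c_i)$, with $b>0$, has the strictly concave potential
$$\sum_i(a-c_i)x_i-\tfrac b2\Big[\sum_ix_i^2+\big(\textstyle\sum_ix_i\big)^2\Big].$$
For $N\ge4$, even undelayed simultaneous best responses are unstable at an interior equilibrium, where their Jacobian has the eigenvalue $-(N-1)/2$.

2. **Contractions.** Suppose $\|\beta_i(\mathbf x)-\beta_i(\mathbf y)\|\le q|\mathbf x-\mathbf y|$ with $q<1$. Given an asymptotic path, fix the players who move finitely often at their final actions, and let $\mathbf y$ be the equilibrium of this subgame. Then $D=\limsup_k|\mathbf p^k-\mathbf y|$ satisfies $D\le qD$, so the path converges.

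3. **The game (3.1).** Here $\mathbf v=(\kappa x_2-x_1,-\kappa x_1-x_2)$, which is strongly monotone with modulus $1$. For $\kappa<1$, Example 2 applies. For $\kappa\ge1$, the profiles $(1,1),(1,-1),(-1,-1),(-1,1),(1,1)$ form a $0$-cycle.

4. **A game that is not variationally stable.** On $[-1,1]^2$, take $u_1=-x_1^4/4$ and $u_2=-(x_2-x_1)^2/2$. Along an asymptotic path, the first coordinate converges and then so does the second. The game is therefore delay-proof. Its only equilibrium is $\mathbf 0$, and $\Phi(s,s/2)=-\lambda_1s^4+\lambda_2s^2/4>0$ for small $s\ne0$.

## B Cournot Acyclicity: An Exact Criterion

Let $w(r)=r+\max\{\|\beta_i(\mathbf x)-\beta_i(\mathbf y)\|:i\in\mathcal N,\ |\mathbf x-\mathbf y|\le r\}$, so that $w(r)\to0$ as $r\to0$. If two paths have the same movers and stay within $r$ of each other, their errors differ by at most $w(r)$.

Suppose a finite path starts and ends within $r$ of $\mathbf p$. We *close it at $\mathbf p$* by setting each coordinate $j$ to $p_j$ before $j$'s first move and after $j$'s last move, or throughout if $j$ never moves. The result is a cycle based at $\mathbf p$, with the same movers, that stays within $r$ of the original path.

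**Proof of Lemma 3.4.** Suppose an asymptotic path has distinct limit points $\mathbf p$ and $\mathbf q$. For each $r>0$, some segment with errors at most $r$ starts and ends within $r$ of $\mathbf p$ and passes within $r$ of $\mathbf q$. Closing it gives an $(r+w(r))$-cycle of diameter at least $|\mathbf p-\mathbf q|-2r$. So the game is not acyclic.

Conversely, suppose there are cycles with errors tending to zero and diameters above some $\varepsilon>0$. Along a subsequence, their base points converge to some $\mathbf p$. Close these cycles at $\mathbf p$ and concatenate them. The result is a divergent asymptotic path. ∎

**Proof of Lemma 3.5.**

*Acyclicity gives a potential.* The construction is in the spirit of Conley's Lyapunov functions [8]. Fix $\varepsilon>0$. Choose $\delta>0$ so that $2\delta$-cycles have diameter at most $\varepsilon/2$. Choose $0<r<\varepsilon/4$ with $w(r)\le\delta$, and cover $\mathcal X$ by $K$ sets of diameter at most $r$.

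A $\delta$-path has at most $K$ steps longer than $\varepsilon$. Otherwise two such steps would start in the same set. Closing the segment between their starting points would give a $2\delta$-cycle of diameter above $\varepsilon/2$.

For a finite $\delta$-path $\pi$, let $e(\pi)$ be its largest error, taken to be zero if it has no steps. Put

$$L(\pi)=\sum_k\big(|\mathbf p^{k+1}-\mathbf p^k|-\varepsilon\big)_+\le C_\varepsilon:=1+K\operatorname{diam}\mathcal X,$$

$$V_\varepsilon(\mathbf x)=\sup\big\{L(\pi)-2C_\varepsilon e(\pi)/\delta:\ \pi\text{ is a finite }\delta\text{-path from }\mathbf x\big\}.$$

Then $0\le V_\varepsilon\le C_\varepsilon$, and only paths with $e(\pi)\le\delta/2$ matter in the supremum.

Let $|\mathbf x-\mathbf y|\le s$, where $w(s)\le\delta/2$. Given such a path from $\mathbf x$, replace $x_j$ by $y_j$ until $j$ first moves. This gives a $\delta$-path from $\mathbf y$. It raises $e$ by at most $w(s)$ and lowers $L$ by at most $Ns$. By symmetry,

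$$|V_\varepsilon(\mathbf x)-V_\varepsilon(\mathbf y)|\le Ns+2C_\varepsilon w(s)/\delta,$$

so $V_\varepsilon$ is continuous.

Now let $\mathbf y=(\beta_i(\mathbf x),\mathbf x_{-i})$. Prepending this exact step to a path from $\mathbf y$ leaves $e$ unchanged. Hence $V_\varepsilon(\mathbf x)\ge V_\varepsilon(\mathbf y)+(|\mathbf x-\mathbf y|-\varepsilon)_+$. It follows that $P=-\sum_{n\ge1}2^{-n}V_{1/n}/C_{1/n}$ is a Cournot potential.

*The converse.* Let $P$ be a Cournot potential, and suppose every subgame has a unique equilibrium. The *gain* of a finite path is its final value of $P$ minus its initial value. Call a family of finite paths *tight* if, for every sequence in it with largest errors tending to zero,

$$\limsup\,(\text{gain})\le0\quad\Longrightarrow\quad\text{diameter}\to0.$$

We use three observations.

- Single steps form a tight family, by compactness and Definition 3.2.
- In a tight family, errors tending to zero imply $\liminf(\text{gain})\ge0$. Otherwise a subsequence would have gains bounded above by a negative constant and diameters tending to zero, which contradicts the continuity of $P$.
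- Concatenating one path from each of two tight families gives a tight family. Indeed, if the total gain has $\limsup\le0$, the previous observation forces both gains to zero.

We show by induction on $m$ that paths with at most $m$ distinct movers are tight. The case $m=0$ is trivial. The case $m=N$ gives acyclicity, since cycles have zero gain.

Assume the claim for $m-1$ and suppose it fails for $m$. Take paths $\pi_n$ with errors tending to zero, $\limsup(\text{gain})\le0$, and diameters bounded away from zero. After passing to a subsequence, they have the same set $M$ of exactly $m$ movers, and their starting points converge to some $\mathbf p$.

Let $Y=\{\mathbf x:x_j=p_j\text{ for }j\notin M\}$, and let $\mathbf y\in Y$ be the equilibrium of this subgame. Every maximizer of $P$ on $Y$ is an equilibrium of the subgame, so $\mathbf y$ is the only maximizer. Put $\Delta=P(\mathbf y)-P$.

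Cut each $\pi_n$ into blocks, ending a block as soon as every member of $M$ has moved in it. The first block is complete, and only the last can be incomplete. An initial segment of a block is a path with at most $m-1$ movers followed by at most one step. These segments therefore form a tight family. Two facts follow.

1. Within a block, $\Delta$ exceeds its initial value by at most $o(1)$, uniformly as $n\to\infty$.
2. For each $\rho>0$ there is $c>0$ such that, for large $n$, every complete block starting with $\Delta\ge\rho$ gains at least $c$. Otherwise a sequence of such blocks would shrink to a point of $Y$ at which all members of $M$ best respond. That point would be $\mathbf y$, where $\Delta=0$.

By induction over the blocks, at every point of $\pi_n$ from the end of its first block onward,

$$\Delta\le\max\{\Delta(\mathbf p)-c,\ 2\rho\}+o(1).$$

If $\mathbf p\ne\mathbf y$, take $\rho=\Delta(\mathbf p)/3$. The gains of $\pi_n$ are then eventually bounded below by a positive constant, a contradiction.

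If $\mathbf p=\mathbf y$, then $\Delta\le2\rho+o(1)$ on all of $\pi_n$, for every $\rho>0$. Every limit point of these paths therefore maximizes $P$ on $Y$ and equals $\mathbf y$. So their diameters tend to zero, again a contradiction. ∎

## C Variational Stability: One Straggler but Not Two

**Proof of Theorem 6.1.** Suppose instead that play converges to equilibrium almost surely for all games and delays allowed in the statement. Put $\eta_k=2^{-k}/12$ for $k\ge0$. Every payoff below has the form $-\frac12(x_i-\tau_i(\mathbf x_{-i}))^2$. We call $\tau_i$ the *target*, so that $v_i=\tau_i-x_i$.

**1. Timers.** Fix a round $T$ and $\eta>0$. Take $m\ge10^5$ further players with constant targets $s_j\in\{-1,1\}$. Withhold their feedback until the end of round $T$, and give them no delay afterward. Their play depends only on the seed and their own targets. Define

$$\theta(\mathbf x)=\chi\Big(\frac1m\sum_js_jx_j\Big),\qquad\chi(y)=\max\{0,\min\{1,3y-1\}\}.$$

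Through round $T$, their actions do not depend on the signs. For independent uniform signs, Hoeffding's inequality bounds the probability that $\theta(\mathbf x^t)>0$ for some $t\le T$ by $(T+1)e^{-m/18}$. For large $m$, we can therefore fix signs for which this event has probability at most $\eta$ over the seed.

Our supposition, applied to a game with constant targets, gives $x_j^t\to s_j$ almost surely. So there is $T'>T$ such that, with probability at least $1-2\eta$,

$$\theta(\mathbf x^t)=0\text{ for all }t\le T,\qquad\theta(\mathbf x^t)=1\text{ for all }t\ge T'.$$

On this event we say that the timer, set to $T$, *works*.

**2. The games.** Let $g(y)=\max\{-1,\min\{1,3y/2\}\}$. Give players $1$ and $2$ the targets

$$\tau_1=g(a+x_2),\qquad\tau_2=g(a-x_1),$$

where $a$ is one of $2$, $2-2\theta$, or $2-2\theta\pm2\theta'$, for timers $\theta,\theta'$ on disjoint sets of players.

All these games lie in $\mathcal M$. For fixed $a$, the field is $5/2$-Lipschitz. For an increment $\mathbf h$, the first two players contribute $-h_1^2-h_2^2+(\xi-\xi')h_1h_2$ to the monotonicity product, where $\xi,\xi'\in[0,3/2]$ are difference quotients of $g$. So the modulus for fixed $a$ is at least $1/4$. Each timer is $3/\sqrt m$-Lipschitz. Letting $a$ vary thus changes the field by at most a further $\frac32\sqrt2\cdot12\cdot10^{-5/2}\|\mathbf h\|\le\|\mathbf h\|/8$.

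**3. The first lock.** Call a player *locked at $c$* if, under continued blackout, it stays within $1/3$ of $c$ forever. In the two-player game with $a=2$, both targets are identically $1$. Lemma 4.1 gives a schedule up to some round $T$ that locks player $1$ at $c_0=1$ with probability at least $1-\eta_0$.

Let $\theta_0$ be a timer set to $T$ with parameter $\eta_0$, and let $\mathcal G^*$ be the game with $a=2-2\theta_0$. In $\mathcal G^*$, give player $1$ the schedule just found and give player $2$ nothing. Then keep both in blackout until $T_1:=T'$. Outside an event of probability $3\eta_0$, player $1$ is locked at $c_0$ and $a=0$ from $T_1$ on.

**4. Alternating locks.** Suppose the schedules in $\mathcal G^*$ are fixed up to $T_k$. Suppose also that, outside the exceptional events so far, one player $j\in\{1,2\}$ is locked at $c_{k-1}\in\{-1,1\}$. While $j$ remains in blackout, the other player $i$ has a constant target $c_k$. It equals $-c_{k-1}$ if $i=2$, and $c_{k-1}$ if $i=1$.

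Form an auxiliary game by adding to $\mathcal G^*$ a timer $\theta_k$, set to $T_k$ with parameter $\eta_k$, and taking

$$a=2-2\theta_0+2c_k\theta_k.$$

Its equilibrium has $x_1=x_2=c_k$. Keep the schedules up to $T_k$. Continue $j$'s blackout until the new timer's round $T_k'$, then deliver everything to $j$ and delay it no further. Apply Lemma 4.1 to $i$ in this game. It gives a schedule up to some $T_{k+1}$ that locks $i$ at $c_k$ with probability at least $1-\eta_k$.

Use this schedule in $\mathcal G^*$, keeping $j$ in blackout until $T_{k+1}$. Suppose the new timer works and no earlier exception occurs. Then players $1$ and $2$ have the same histories in both games before $T_k$. In the auxiliary game, $i$'s target is $c_k$ at all later times:

- Until $T_k'$, player $j$ is locked, and adding $2c_k\theta_k$ only moves the argument of $g$ further into the region where $g=c_k$.
- From $T_k'$ on, $a=2c_k$, which forces the target to be $c_k$ whatever $j$ does.

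Thus $i$ has the same history in both games up to $T_{k+1}$. Outside a further event of probability $3\eta_k$, it is locked at $c_k$ in $\mathcal G^*$.

Repeating this step defines finite delays in the single game $\mathcal G^*$. With probability at least $1-3\sum_k\eta_k=1/2$, player $1$ is locked alternately at $1$ and $-1$ forever. This contradicts convergence. ∎

**Proof of Theorem 6.2.** Hold actions constant on the epochs $[T_n,T_{n+1})$, where $T_{n+1}=T_n+f(T_n)$, and use only the first gradient of each epoch. Regard each epoch as one round, numbered from $3$. All players but at most one then eventually have no delay.

Each player keeps a *level* $\ell$, initially $0$. If its $k$-th iteration starts at round $s$, it puts $W=\lceil(\log s)^{2\ell}\rceil$. It repeats its action until all gradients from the window $[s,s+W)$ have arrived. If this takes more than $W$ rounds, it increases $\ell$ by one. With $\bar v_i$ the average gradient over the window, it then updates

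$$x_i\leftarrow\Pi_i(x_i+\gamma_k\bar v_i),\qquad\gamma_k=1/\log(k+2).$$

At most one player's level tends to infinity, and all other levels become constant. The analysis separates time scales, as in [4], but does not require the faster players to converge on their own.

**1. Players with a finite final level.** Put $E_i^t=\frac12\|x_i^t-x_i^*\|^2$ and $\phi_i^t=\langle v_i(\mathbf x^t),x_i^t-x_i^*\rangle$. Suppose $i$ has final level $\ell$. Its windows are eventually consecutive and have polylogarithmic length. Hence $\log k\sim\log s$ and

$$\gamma_k/W\sim\alpha_\ell(s):=(\log s)^{-2\ell-1}.$$

One update raises $E_i$ by at most $\gamma_k\langle\bar v_i,x_i-x_i^*\rangle+O(\gamma_k^2)$. Sum this over the windows in $[s,t)$, noting that partial windows at the two ends contribute $o(1)$. Write $h=\alpha_\ell(s)(t-s)$. As $s\to\infty$, uniformly for $s\le t\le4s$,

$$E_i^t-E_i^s\le\alpha_\ell(s)\sum_{r=s}^{t-1}\phi_i^r+o(1+h),\qquad|E_i^t-E_i^s|\le Ch+o(1),\tag{C.1}$$

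for a constant $C$. Since $E_i$ is bounded, dividing by $h$ gives

$$\frac1{t-s}\sum_{r=s}^{t-1}\phi_i^r\ge-o(1)\quad\text{as }s\to\infty\text{ and }h\to\infty.\tag{C.2}$$

This also holds for $t>4s$, by splitting the interval into pieces whose endpoint ratios lie in $[2,4]$.

**2. A player whose level tends to infinity.** Suppose there is such a player $j$. Its windows are so long that (C.2) holds on them for every other player. Since $\Phi(\mathbf x^r)=\sum_i\lambda_i\phi_i^r$,

$$\lambda_j\langle\bar v_j,x_j-x_j^*\rangle\le\frac1W\sum_{r=s}^{s+W-1}\Phi(\mathbf x^r)+o(1).$$

By (2.2) and compactness, $\Phi\le-c<0$ wherever $\|x_j-x_j^*\|\ge\varepsilon$. Lemma 5.1 gives $x_j^t\to x_j^*$.

**3. The remaining players.** Treat the finite final levels in decreasing order. Suppose all players above level $\ell$ converge to their coordinates of $\mathbf x^*$, so that their terms $\phi_i^t$ tend to zero. Let $E=\sum_i\lambda_iE_i$, summed over the players of final level $\ell$.

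Fix $h>0$, and cut time into consecutive intervals, where the interval starting at $s$ has length $\lceil h/\alpha_\ell(s)\rceil$. On these intervals, (C.2) holds for every player of lower level. By (C.1), the change in $E$ across an interval is at most $h$ times the average of $\Phi$, plus $o(1)$. Within an interval, $E$ moves by at most $C'h+o(1)$, where $C'$ does not depend on $h$.

Given $\varepsilon>0$, choose $h$ with $C'h<\varepsilon/4$. If a late interval starts with $E\ge\varepsilon$, then $E\ge\varepsilon/2$ throughout it. So $\Phi\le-c<0$ there, and $E$ falls by at least $hc/2$. It follows that $\limsup_tE^t\le2\varepsilon$. Since $\varepsilon$ is arbitrary, the players of level $\ell$ converge, which completes the induction. ∎
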